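# Bounding Oriented Simplicial-aware Neural Networks on $K$-Complexes Takes About $\log_2 K$ Weisfeiler-Lehman Levels

Claude

*Autonomous unpublished manuscript*

## Abstract

Simplicial-aware neural networks (SaNN) aggregate features linearly before training and then transform each simplex separately. With unoriented features, the simplicial Weisfeiler-Lehman (SWL) test bounds their expressive power. In this work, we determine how far this ceiling moves when the same model uses oriented incidence matrices and oriented inputs computed from the node features. Our benchmark is $j$-SWL, the $j$-dimensional Weisfeiler-Lehman test on tuples of simplices, whose first level is the SWL test. For every $j$, we construct two node-attributed clique complexes of order $(j+3)(2^j+1)-1$ that $j$-SWL cannot distinguish, although the norm of one precomputed SaNN channel does. Conversely, on complexes of order at most $K$, level $\lceil\log_2(K+2)\rceil+2$ bounds every network built from such inputs, oriented incidence matrices, and odd simplex-wise maps. The least level that bounds these networks is therefore $\log_2K\pm O(\log\log K)$. The first level fails already on complexes of order two with twenty nodes. The construction also shows that no fixed level determines the rational Betti numbers of complexes of unbounded order.

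## 1 Introduction

Simplicial neural networks (SNNs) learn embeddings of the nodes, edges, triangles, and higher-order simplices of a simplicial complex. Their expressive power is usually compared with the simplicial Weisfeiler-Lehman (SWL) test, which bounds message passing on unoriented simplices (Bodnar et al., 2021). Many SNNs, however, work with oriented simplices. They aggregate through signed incidence matrices and use odd activations, so that reversing a simplex negates its embedding (Roddenberry et al., 2021; Yang & Isufi, 2023).

Gurugubelli & Chepuri (2024) bring both settings into one model, SaNN, in which all aggregation takes place before training. They compare its unoriented form with the SWL test, and they prove that its oriented form is orientation equivariant. This leaves open what bounds the oriented form. An orientation is only one bit per simplex, so one might expect the SWL test, or a slightly stronger test, to suffice.

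We show that no test of fixed dimension suffices. Let $j$-SWL be the $j$-dimensional Weisfeiler-Lehman (WL) test run on tuples of *simplices*. Each of its levels has access to all simplices of all orders. Even so, the level needed to bound an oriented SaNN grows with the order of the complex.

**Contributions:** All our networks receive inputs that are computed from the node features, so they get no information that the tests lack. The main results are as follows.

- For every $j$, we construct node-attributed clique complexes of order $O(j2^j)$ that $j$-SWL cannot distinguish. A sum-based oriented SaNN distinguishes them when the input on each simplex is the sign of the permutation that sorts its node features (Theorem 4.1).

- We prove that level $\lceil\log_2(K+2)\rceil+2$ bounds all oriented networks, of any depth and width, on complexes of order at most $K$ (Theorem 4.2). The two bounds agree up to an additive $O(\log\log K)$.

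- We separate oriented SaNN from the SWL test at order two with two hops (Proposition 4.4). If all higher-order inputs are zero, we show that the level needed for $L$ stacked SaNN stages is about $\log_2\min\{K,L\}$ (Corollary 4.5).

- For every $j$, we obtain unattributed complexes of order $O(j2^j)$ that $j$-SWL cannot distinguish and whose rational Betti numbers differ (Corollary 4.6).

**Related Works:** The SWL upper bounds of Bodnar et al. (2021) and of Gurugubelli & Chepuri (2024, Lemma E.3) concern unoriented features, and our results do not contradict them. Earlier ways of going past simplicial message passing change the architecture or the domain. They use random walks (Frantzen & Schaub, 2024), directed complexes (Lecha et al., 2024), or tuples of cells (Eitan et al., 2025; Akbari et al., 2026). Eitan et al. (2025) also show that higher-order message passing cannot determine homology. Corollary 4.6 extends this failure to every fixed level of $j$-SWL. We are not aware of an earlier result showing that signs in the incidence matrices take a network outside these levels.

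Our construction adapts the parity twist of Cai et al. (1992), placed on a grid as in Fürer (2001) and analyzed by a cops-and-robber argument as in Dawar & Richerby (2007). Dawar et al. (2008) compute such a parity by building objects that change under each single flip. Here, the orientation of a large simplex plays that role. The new ingredient is to store each parity bit in the orientation of $2^j+1$ interchangeable nodes, where a Laplacian can use it but $j$ simplices cannot fix it. We also use the disorientations of Parzanchevski & Rosenthal (2017). The observation that $\mathbf B_k\mathbf B_{k+1}=\mathbf 0$ limits linear SNNs is due to Roddenberry et al. (2021).

## 2 Background

In this section, we define the networks and the tests. All logarithms are to base two.

**Simplicial Complex:** A complex $\mathcal K$ is a finite family of non-empty node sets that is closed under taking non-empty subsets. A $k$-simplex has $k+1$ nodes, and the order of $\mathcal K$ is the largest $k$ that occurs. Each node $v$ has a feature $x(v)\in\mathbb R$. An *oriented feature* of order $k$ is a vector-valued function $h(v_0,\dots,v_k)$ on ordered $k$-simplices that changes sign when two nodes are exchanged. Once reference orientations are fixed, the oriented incidence matrices $\mathbf B_k^{\mathrm T}$ and $\mathbf B_{k+1}$ represent the operators

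$$
(\delta h)(v_0,\dots,v_k)=\sum_{a=0}^k(-1)^a h(v_0,\dots,\widehat{v_a},\dots,v_k),\qquad
(\partial h)(v_0,\dots,v_k)=\sum_{y}h(y,v_0,\dots,v_k),
$$

where $y$ ranges over the nodes that extend the simplex. They satisfy $\delta\delta=0$ and $\partial\partial=0$.

**Oriented Networks:** The input of an *oriented network* on $(v_0,\dots,v_k)$ is a fixed alternating function of $x(v_0),\dots,x(v_k)$. The network then applies finitely many operations, each of which is $\delta$, $\partial$, a concatenation of channels, or a simplex-wise map. The simplex-wise maps are arbitrary on nodes and odd on higher orders.

The *histogram* of a network consists of the multiset of node embeddings and, for each $k\ge1$, the multiset of pairs $\{h(\sigma),-h(\sigma)\}$ over the $k$-simplices $\sigma$. It depends neither on node names nor on reference orientations. The network *distinguishes* two complexes if their histograms differ.

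*Oriented SaNN* is the sum-based architecture of Gurugubelli & Chepuri (2024, Section 4.1) with oriented incidence matrices. For $t=1,\dots,T$, it precomputes

$$
\mathbf X_k^{(t)}=\left[\mathbf B_{k+1}\mathbf B_{k+1}^{\mathrm T}\mathbf X_k^{(t-1)},\ \mathbf B_k^{\mathrm T}\mathbf B_k\mathbf X_k^{(t-1)},\ \mathbf B_k^{\mathrm T}\mathbf X_{k-1}^{(t-1)},\ \mathbf B_{k+1}\mathbf X_{k+1}^{(t-1)}\right]. \tag{1}
$$

It outputs $[g_k^{(0)}(\mathbf X_k^{(0)}),\dots,g_k^{(T)}(\mathbf X_k^{(T)})]$ for simplex-wise maps $g_k^{(t)}$. The *sign inputs* are $\mathbf X_0^{(0)}=x$ and, for $k\geq1$,

$$
\mathbf X_k^{(0)}(v_0,\dots,v_k)=\prod_{a<a'}\operatorname{sgn}\big(x(v_{a'})-x(v_a)\big). \tag{2}
$$

This equals $1$ on a simplex listed in strictly increasing order of node features, and $0$ if there is a tie.

**The $j$-SWL Test:** The *Hasse structure* of $\mathcal K$ has the simplices as its elements. Unary predicates record the order of each simplex and the feature of each node. The binary relation $\mathrm{Bd}(\tau,\sigma)$ holds if $\tau$ is obtained by deleting one node from $\sigma$.

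The $j$-SWL test is the folklore $j$-dimensional WL test on this structure. It colors each $j$-tuple $\boldsymbol\sigma$ by its atomic type $\mathrm{atp}(\boldsymbol\sigma)$, that is, by the equalities and relations that hold among its entries. It then iterates

$$
c_{t+1}(\boldsymbol\sigma)=\Big(c_t(\boldsymbol\sigma),\ \{\!\{(\mathrm{atp}(\boldsymbol\sigma,\tau),\,c_t(\boldsymbol\sigma[\tau/1]),\dots,c_t(\boldsymbol\sigma[\tau/j])):\tau\in\mathcal K\}\!\}\Big)
$$

and compares color histograms. Here $\boldsymbol\sigma[\tau/i]$ is $\boldsymbol\sigma$ with its $i$th entry replaced by $\tau$. Level one has the same distinguishing power as the SWL test, because the upper and lower neighborhoods are recovered from two boundary or co-boundary steps.

We use the following theorem of Cai et al. (1992) and Hella (1996).

**Fact 2.1.** *For two finite structures with unary and binary relations, the following are equivalent.*

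1. *The $j$-dimensional WL test does not distinguish them.*
2. *They satisfy the same first-order sentences with counting quantifiers and at most $j+1$ variables.*
3. *Duplicator can play forever in the bijective game with $j+1$ pebble pairs.*

In each round of this game, Spoiler picks up one pebble pair, Duplicator chooses a bijection $f$ between the structures, and Spoiler places the pair on some $(\sigma,f(\sigma))$. Duplicator loses if the pebbles do not define a partial isomorphism.

## 3 The Proposed Construction

We build a circuit that moves one large simplex through the complex by replacing one node at a time. Fix $j\ge1$ and set

$$
b=2^j+1,\qquad c=2b,\qquad m=j+2,\qquad M=m^2,\qquad K=(m+1)b-1.
$$

**Blocks and Gates:** Take disjoint node sets $P_0,\dots,P_M$ and $Q_{1-m},\dots,Q_M$, each of size $b$. We call them *blocks*. For $0\le u\le M$, the *frontier*

$$
F_u=P_u\cup Q_{u-m+1}\cup\dots\cup Q_u
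$$

has $K+1$ nodes. For $1\le u\le M$, *gate* $u$ has the input, output, and idle nodes

$$
\mathrm{In}_u=P_{u-1}\cup Q_{u-m},\qquad \mathrm{Out}_u=P_u\cup Q_u,\qquad I_u=Q_{u-m+1}\cup\dots\cup Q_{u-1}.
$$

Thus $F_{u-1}=\mathrm{In}_u\cup I_u$ and $F_u=\mathrm{Out}_u\cup I_u$.

Arrange the gates row by row in an $m\times m$ grid. Horizontal neighbors $u,u+1$ are *joined* by the block $P_u$, and vertical neighbors $u,u+m$ by the block $Q_u$. A joining block is an input or output of exactly the two gates that it joins, and it is disjoint from $F_0\cup F_M$.

**Labels and Node Features:** Partition $\{0,\dots,K\}$ into sets $\Lambda_*,\Lambda_0,\dots,\Lambda_{m-1}$ of size $b$, with $0\in\Lambda_2$. Choose a labeling $\lambda$ that maps each $P_u$ bijectively to $\Lambda_*$ and each $Q_u$ bijectively to $\Lambda_{u\bmod m}$. Every frontier uses each label once, and $\mathrm{In}_u$ and $\mathrm{Out}_u$ use the same labels.

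Set $x=\lambda$ on $F_0\cup F_M$. All other nodes, including those introduced below, have $x=0$. The labels of these other block nodes serve only to describe the construction.

**Branches:** Let $\alpha=(\alpha_1,\dots,\alpha_c)$ be an ordering of $\mathrm{In}_u$ and $\beta=(\beta_1,\dots,\beta_c)$ an ordering of $\mathrm{Out}_u$. The *parity* of $(\alpha,\beta)$ is the sign of the permutation $\lambda(\alpha_i)\mapsto\lambda(\beta_i)$. Given signs $\varepsilon_1,\dots,\varepsilon_M$, the *branches* of gate $u$ are all pairs $(\alpha,\beta)$ of parity $\varepsilon_u$.

Each branch gets its own $c$ *fresh* nodes $z_1,\dots,z_c$. Write $(w_1,\dots,w_{3c})=(\alpha,z,\beta)$. The *windows* of the branch are

$$
W_i=I_u\cup\{w_{i+1},\dots,w_{i+c}\},\qquad 0\le i\le 2c.
$$

They lead from $W_0=F_{u-1}$ to $W_{2c}=F_u$. The window $W_i$ has $\min\{i,2c-i\}$ fresh nodes, and its block nodes lie all in $F_{u-1}$ or all in $F_u$.

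**The Two Complexes:** The simplices are the non-empty subsets of windows. The complex $\mathcal K^+$ uses $\varepsilon_u=+1$ for all $u$. The complex $\mathcal K^-$ differs only in that $\varepsilon_1=-1$.

## 4 Theoretical Characterization of Oriented SaNN

We first state what the construction achieves.

**Theorem 4.1.** *For every $j\ge1$, the node-attributed complexes $\mathcal K^+$ and $\mathcal K^-$ are clique complexes of order $K=(j+3)(2^j+1)-1$ with $2^{O(K)}$ simplices, and the following hold.*

1. *The $j$-SWL test does not distinguish them.*
2. *Oriented SaNN with sign inputs, injective odd maps $g_k^{(t)}$, and $T\ge 2(2^j+1)(j+2)^2$ hops distinguishes them. In fact, the channel $(\mathbf B_K^{\mathrm T}\mathbf B_K)^T\mathbf X_K^{(0)}$ has different Euclidean norms on the two complexes.*

The proof is in Appendices A and B. The lower Laplacian carries the orientation of $F_0$ to $F_M$, and every route multiplies it by $\varepsilon_1\cdots\varepsilon_M$. The test cannot find this product. Any $j$ simplices leave two nodes of each block unseparated, and exchanging these two nodes moves the odd gate to a neighboring position in the grid. A simplex can obstruct such a move at only one gate.

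The next theorem shows that the example is close to optimal, even against networks that are nonlinear in every layer.

**Theorem 4.2.** *Let $K\ge1$. If an oriented network distinguishes two node-attributed complexes of order at most $K$, then so does $j$-SWL with $j=\lceil\log(K+2)\rceil+2$.*

We prove Theorem 4.2 in Appendix C. An ordering of a simplex is encoded by logarithmically many of its faces, one for each binary digit of the position. Three more variables suffice to update this code one face at a time.

Let $\omega(K)$ be the least $j\geq1$ such that $j$-SWL distinguishes every pair of node-attributed complexes of order at most $K$ that some oriented network distinguishes.

**Corollary 4.3.** *For every $K\ge2$,*

$$
\log K-\log\log K-2\ \le\ \omega(K)\ \le\ \lceil\log(K+2)\rceil+2 .
$$

*The same bounds hold if only oriented SaNN with sign inputs, and only clique complexes, are considered.*

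*Proof.* The upper bound is Theorem 4.2. For $K\le10$, the lower bound is less than one. For $K\ge11$, take the largest $j$ with $(j+3)(2^j+1)-1\le K$. Theorem 4.1 gives $\omega(K)\ge j+1$. Since $K\ge2^{j+2}$, we have $j+4\le2\log K$. Maximality of $j$ now gives $K<(j+4)2^{j+2}\le2^{j+3}\log K$, which rearranges to the lower bound. □

The corollary identifies the level needed to *bound* oriented networks. It does not say that they distinguish everything that a lower level does. For example, with constant node features, their histograms contain only the numbers of simplices of each order.

### 4.1 An Example of Order Two

The SWL bound already fails at an order and depth used in practice.

**Proposition 4.4.** *There are two node-attributed clique complexes of order two, with twenty nodes each, that the SWL test does not distinguish, but that oriented SaNN with sign inputs, injective odd maps, and $T=2$ does.*

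*Proof.* Start with a 4-cycle whose nodes have feature $0$. An *arrow* from $u$ to $v$ along a cycle edge consists of two new nodes $p,q$, with features $1,2$, and the triangles $\{u,v,p\}$ and $\{v,p,q\}$. In the first complex, each cycle edge carries two clockwise arrows. In the second, it carries one arrow in each direction. Both are clique complexes.

Classify the simplices into cycle nodes, cycle edges, and the eight roles $p,q,up,vp,vq,pq,uvp,vpq$ within an arrow. In both complexes, every cycle edge carries two arrows, and every cycle node is the head of two arrows and the tail of two. Hence the number of boundary and co-boundary simplices in each class depends only on the class of the simplex, and it is the same in both complexes. The class sizes also agree, so the SWL test fails.

The input $\mathbf X_2^{(0)}$ equals $1$ on $(v,p,q)$ and $0$ on $(u,v,p)$. Thus $\mathbf B_2^{\mathrm T}\mathbf B_2\mathbf X_2^{(0)}$ equals $3$ and $1$ on these triangles. To the two-hop channel $\mathbf B_2\mathbf B_2^{\mathrm T}\mathbf B_2\mathbf X_2^{(0)}$, each arrow contributes

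$$
3\,(p,q)-3\,(v,q)+4\,(v,p)-(u,p)+(u,v).
$$

The absolute value $2$ occurs on the cycle edges of the first complex and nowhere in the second. □

### 4.2 Further Consequences

**Inputs on nodes only:** An *$L$-stage SaNN* starts from a function of $x$ on the nodes and from zero on all higher orders. It applies the precomputation (1), followed by simplex-wise maps, $L$ times. Each stage may use any number of hops. Define $\omega(K,L)$ as $\omega(K)$, but for these networks.

**Corollary 4.5.** *If $n=\min\{K,L-1\}\ge2$, then*

$$
\log n-\log\log n-2\ \le\ \omega(K,L)\ \le\ \lceil\log(\min\{K,L\}+2)\rceil+2 .
$$

Nonlinear stages can therefore replace the sign inputs, whereas additional hops cannot.

**Betti numbers:** The kernel of a Hodge Laplacian has the dimension of the corresponding rational homology group. Closing our circuit into a loop shows that no fixed level determines even this part of the spectrum.

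**Corollary 4.6.** *For every $j\ge1$, there are two unattributed complexes of order $K=(j+3)(2^j+1)-1$ that $j$-SWL does not distinguish and whose $(K-1)$th rational Betti numbers are $0$ and $1$.*

Both corollaries are proved in Appendix D. The complexes in Corollary 4.6 are not claimed to be clique complexes.

## 5 Conclusions

We have determined, to first order, how far orientation raises the WL ceiling of SaNN. On node-attributed complexes of order at most $K$, the least level that bounds oriented networks is $(1+o(1))\log K$. A single linear precomputation on sign inputs already requires this level. An additive gap of $\log\log K+O(1)$ between our bounds remains open. The results concern worst-case distinguishing power, and we make no claim about accuracy on benchmark data.

## A Structure of the Two Complexes

The $K$-simplices of $\mathcal K^\pm$ are the windows. We call the $(K-1)$-simplices *ridges*.

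**Lemma A.1.** *The complexes $\mathcal K^\pm$ are clique complexes with $2^{O(K)}$ simplices.*

*Proof.* Two block nodes are adjacent exactly when they lie in a common frontier. The indices of the frontiers containing a given block form an interval. Pairwise intersecting intervals have a common point, so every clique of block nodes lies in a frontier.

Suppose a clique contains a fresh node of a branch of gate $u$. Then it lies in $I_u\cup\{w_1,\dots,w_{3c}\}$. Moreover, $w_i$ and $w_{i'}$ are adjacent only if $|i-i'|<c$. This is immediate if one of them is fresh, if both are inputs, or if both are outputs. An input and an output share no frontier and are not adjacent. Hence the clique lies in a window.

Each gate has at most $(c!)^2\le 2^{4b(j+2)}\le2^{4(K+1)}$ branches. There are $M$ gates, each branch has $2c+1$ windows, and each window has fewer than $2^{K+1}$ faces. □

**Lemma A.2.** *The only windows with $K+1$ distinct node features are $F_0$ and $F_M$.*

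*Proof.* Such a window has at least $K$ nodes with non-zero features. The windows of gate $u$ meet $F_0$ only if $u\le m$, and they meet $F_M$ only if $u\ge M-m+1>m$. So the window contains all $K$ nodes of $F_0$ with non-zero features, or all those of $F_M$.

The labels of $\mathrm{In}_1$ are $\Lambda_*\cup\Lambda_1$, and those of $\mathrm{Out}_M$ are $\Lambda_*\cup\Lambda_0$. Neither set contains $0$. The window therefore contains $\mathrm{In}_1$ or $\mathrm{Out}_M$. The only windows that do are $F_0$ and $F_M$. □

**Lemma A.3.** *The windows of $\mathcal K^\pm$ can be oriented so that all windows containing a given ridge induce the same orientation on it, and $F_u$ has $\varepsilon_1\cdots\varepsilon_u$ times the orientation given by increasing labels.*

*With these orientations, the two complexes have the same matrix $\mathbf L=\mathbf B_K^{\mathrm T}\mathbf B_K$, under a bijection of windows that fixes the frontiers. Its diagonal entries are $K+1$. Its other entries are $1$ for windows that share a ridge and $0$ otherwise.*

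*Proof.* We first list the incidences. A ridge with a fresh node lies only in windows of that node's branch. Hence it lies in one window or in two consecutive ones.

A ridge without fresh nodes lies only in windows with at most one fresh node. It therefore has the form $F_u\setminus\{y\}$. The index $u$ is unique, since the ridge meets $P_u$ and no other $P$-block. The windows that contain this ridge are:

- $F_u$ itself;
- the windows $W_1$ of the branches of gate $u+1$ with $\alpha_1=y$;
- the windows $W_{2c-1}$ of the branches of gate $u$ with $\beta_c=y$.

Orient the frontiers as stated. Along a branch of gate $u$, start with an ordering that represents the orientation of $F_{u-1}$. Order $W_i$ by putting $w_{i+c}$ in the place that $w_i$ has in $W_{i-1}$. Consecutive windows then induce the same orientation on their common ridge.

At the end of the branch, $\beta_i$ occupies the place of $\alpha_i$. Since the branch has parity $\varepsilon_u$, this ordering represents the prescribed orientation of $F_u$. Together with the list of incidences, this proves the first claim. The entries of $\mathbf L$ follow, because two distinct windows share at most one ridge.

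The list also shows that $\mathbf L$ depends only on how many branches of each gate have given nodes $\alpha_1$ and $\beta_c$. Exchanging $\beta_1$ and $\beta_2$ reverses the parity and, as $c\ge3$, preserves these two nodes. The numbers are thus the same in $\mathcal K^+$ and $\mathcal K^-$. □

## B Proof of Theorem 4.1

Lemma A.1 gives the structural claims. We prove the two parts in turn.

### B.1 The $j$-SWL Test Fails

A simplex contains fresh nodes of at most one gate. If it contains any, we say that it *occupies* that gate. Let $\mathcal K^\pm\setminus v$ be the subcomplex of simplices that do not occupy gate $v$. It consists of the faces of the frontiers and of the windows of the other gates.

Let $\pi$ be a permutation of the block nodes that preserves every block and fixes $F_0\cup F_M$ pointwise. Write $\operatorname{sgn}_u(\pi)$ for its sign on $\mathrm{In}_u\cup\mathrm{Out}_u$, and $\varepsilon_u^-$ for the signs that define $\mathcal K^-$. We say that $\pi$ has *defect* $v$ if

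$$
\operatorname{sgn}_u(\pi)=\varepsilon_u^-\quad\text{for all }u\ne v,\qquad \operatorname{sgn}_v(\pi)=-\varepsilon_v^- .
$$

The identity has defect $1$.

**Lemma B.1.** *Let $\pi$ have defect $v$.*

1. *It extends to a feature-preserving isomorphism $\hat\pi:\mathcal K^+\setminus v\to\mathcal K^-\setminus v$. For $u\ne v$, this map sends the $i$th fresh node of the branch $(\alpha,\beta)$ of gate $u$ to the $i$th fresh node of the branch $(\pi\alpha,\pi\beta)$.*
2. *If a block $D$ joins $v$ to $v'$, and $\theta$ is a transposition within $D$, then $\pi\theta$ has defect $v'$.*

*Proof.* Applying $\pi$ to a pair of orderings at gate $u$ multiplies its parity by $\operatorname{sgn}_u(\pi)$. For $u\ne v$, it therefore maps the branches of $\mathcal K^+$ bijectively to those of $\mathcal K^-$. It preserves $I_u$, so $\hat\pi$ maps windows to windows. It also preserves the frontiers and the features. This proves the first claim.

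For the second, composing with $\theta$ changes $\operatorname{sgn}_u$ exactly for $u=v$ and $u=v'$. □

We give a strategy for Duplicator in the game with $j+1$ pebble pairs. Call a gate *pebbled* if a pebbled simplex of $\mathcal K^+$ occupies it. Duplicator maintains the following invariant.

> There is a permutation $\pi$ with defect $v$ such that the row of $v$ contains no pebbled gate and every pebble pair has the form $(\sigma,\hat\pi(\sigma))$.

The invariant holds initially with the identity. By Lemma B.1, it implies that the pebbles define a partial isomorphism.

Suppose Spoiler picks up a pair, so that at most $j$ simplices of $\mathcal K^+$ remain pebbled. Every block $D$ has $2^j+1$ nodes. Two of them therefore belong to exactly the same pebbled simplices. Let $\theta_D$ be their transposition. It maps every pebbled simplex to itself.

For each gate $u$, choose a row and a column that contain neither $u$ nor a pebbled gate. This is possible because $m=j+2$. Let $v_u$ be the gate where they cross. Walk from $v$ along its row to the chosen column, and then along that column to $v_u$. This path avoids all pebbled gates. Put

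$$
\pi_u=\pi\prod_D\theta_D,
$$

where $D$ ranges over the blocks that join consecutive gates of the path. By Lemma B.1, $\pi_u$ has defect $v_u$.

We claim that $\hat\pi_u(\sigma)=\hat\pi(\sigma)$ for every pebbled $\sigma$. The block nodes of $\sigma$ have the same image set, because each $\theta_D$ preserves $\sigma$. Any fresh nodes of $\sigma$ belong to a gate off the path. None of the four input and output blocks of that gate has been modified, so these nodes have the same images as well.

Duplicator plays the map

$$
f(\sigma)=\begin{cases}\hat\pi_u(\sigma)&\text{if }\sigma\text{ occupies gate }u,\\ \hat\pi(\sigma)&\text{if }\sigma\text{ occupies no gate.}\end{cases}
$$

Since $v_u\ne u$, the map $\hat\pi_u$ is a bijection between the simplices of the two complexes that occupy $u$. Likewise, $\hat\pi$ is a bijection between those that occupy no gate. Hence $f$ is a bijection.

If Spoiler now pebbles a simplex that occupies $u$, the invariant holds with $\pi_u$, by the choice of the row of $v_u$. Otherwise it still holds with $\pi$. Duplicator can play forever, and Fact 2.1 proves part 1.

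### B.2 Oriented SaNN Succeeds

Use the orientations of Lemma A.3, and let $\mathbf e_0,\mathbf e_M$ be the unit vectors of $F_0,F_M$. By Lemma A.2, the sign input of order $K$ on $\mathcal K^\pm$ is $\mathbf e_0\pm\mathbf e_M$. Choosing the second term of (1) at every hop shows that $\mathbf L^T(\mathbf e_0\pm\mathbf e_M)$ is a channel of $\mathbf X_K^{(T)}$, where $\mathbf L^T$ is the $T$th power. Its squared norm does not depend on the reference orientations, and it equals

$$
\mathbf L^{2T}[F_0,F_0]+\mathbf L^{2T}[F_M,F_M]\pm2\,\mathbf L^{2T}[F_0,F_M].
$$

The matrix $\mathbf L$ is non-negative and has a positive diagonal. Following one branch of each gate gives a path of length $2cM$ from $F_0$ to $F_M$. Hence $\mathbf L^{2T}[F_0,F_M]>0$ for all $T\ge cM=2(2^j+1)(j+2)^2$, and the two norms differ.

If $g_K^{(T)}$ is odd and injective, the histogram determines the multiset of rows of $\mathbf X_K^{(T)}$ up to their signs. It therefore determines the norm of each channel. The histograms must differ, which proves part 2. □

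## C Proof of Theorem 4.2

Fix two complexes of order at most $K$, and put $q=\lceil\log(K+2)\rceil$. We describe the histogram of any oriented network on these two complexes by counting formulas in the $q+3$ variables $A_1,\dots,A_q,y,y',S$. The theorem then follows from Fact 2.1.

**Inclusion:** One simplex is contained in another exactly when a $\mathrm{Bd}$-chain of length at most $K$ leads from the first to the second. A chain of fixed length is expressed with three variables, by quantifying them repeatedly. Any third variable can be borrowed within this subformula. We may thus use $\subseteq$, and $\in$ for nodes, without additional variables.

**Codes:** The *code* of an ordered simplex $\mathbf v=(v_0,\dots,v_k)$ is the tuple of faces

$$
A_i=\{v_a:\text{the $i$th binary digit of $a$ is }0\},\qquad i=1,\dots,q.
$$

Each $A_i$ contains $v_0$ and is therefore a simplex. Since $a\le K\le2^q-2$, each $v_a$ belongs to some $A_i$. Let $\mathrm{pos}_a(y)$ state that $y$ is a node that belongs to exactly those $A_i$ for which the $i$th digit of $a$ is $0$. On the code of $\mathbf v$ and for $a\le k$, this formula holds exactly for $y=v_a$.

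Call a function $h$ on the ordered $k$-simplices of the two complexes *definable* if, for every value $\eta$, some formula $\varphi_\eta(A_1,\dots,A_q)$ holds on the code of $\mathbf v$ exactly when $h(\mathbf v)=\eta$. The same formula must work in both complexes. Only finitely many values occur, so any pointwise function of finitely many definable functions is definable.

**Lemma C.1.** *The functions $\mathbf v\mapsto x(v_a)$ are definable. If $h$ is definable, then so are:*

1. *$h$ composed with an exchange of two entries;*
2. *$h$ composed with the deletion of the last entry;*
3. *$\mathbf v\mapsto\#\{y:(\mathbf v,y)\text{ is an ordered simplex and }h(\mathbf v,y)=\eta\}$, for each $\eta$.*

*Proof.* For $x(v_a)$, quantify a node satisfying $\mathrm{pos}_a$ and test its feature.

For the other claims, we update the code. Suppose that $y\notin A_i$ and $A_i\cup\{y\}$ is a simplex. If $S$ is not free in $\psi$, the formula

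$$
\exists S\,\big(\mathrm{Bd}(A_i,S)\wedge y\in S\wedge\exists A_i\,(A_i=S\wedge\psi)\big)
$$

evaluates $\psi$ with $A_i$ replaced by $A_i\cup\{y\}$. Similarly, if $y\in A_i$ and $|A_i|\ge2$, the condition $\mathrm{Bd}(S,A_i)\wedge y\notin S$ lets us remove $y$. These updates can be nested without new variables.

To exchange positions $a$ and $a'$, bind $y$ and $y'$ by $\mathrm{pos}_a$ and $\mathrm{pos}_{a'}$. In each $A_i$ that contains exactly one of them, add the other node and then remove the first. All intermediate sets are non-empty faces of the simplex.

To delete the last position $k\geq1$, bind $y$ by $\mathrm{pos}_k$ and remove it from each $A_i$ that contains it. The node $v_0$ remains in every set.

To count extensions when $k<K$, apply a counting quantifier to the nodes $y$ that lie in no $A_i$ and satisfy

$$
\exists S\,\Big(y\in S\wedge\bigwedge_iA_i\subseteq S\Big).
$$

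Within its scope, add $y$ to the sets $A_i$ given by the zero digits of $k+1$. When $k=K$, the count is zero.

In each case the updates produce the code of the new ordered simplex, on which we evaluate $\varphi_\eta$. □

By Lemma C.1, the inputs of an oriented network are definable. Parts 1 and 2 show that $\delta$ preserves definability, and part 3 shows the same for $\partial$. Concatenations and simplex-wise maps also preserve it. By induction, the output $h$ is definable at every order.

It remains to count simplices. A tuple $(A_1,\dots,A_q)$ is the code of an ordering of a $k$-simplex $S$ exactly when

$$
\bigwedge_iA_i\subseteq S\ \wedge\ \bigwedge_{a\le k}\exists y\ \mathrm{pos}_a(y).
$$

Indeed, the $k+1$ witnesses are distinct nodes of $S$ and so exhaust it. A sentence in our $q+3$ variables can therefore state how many $k$-simplices have an ordering with output $\eta$. These numbers form the histogram. If the histograms differ, such a sentence separates the complexes, and $(q+2)$-SWL distinguishes them. □

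## D Proofs of the Further Consequences

### D.1 Proof of Corollary 4.5

For the upper bound, note that each channel of (1) is a word in $\delta$ and $\partial$ applied to a channel of the previous stage. Since $\delta\delta=0$ and $\partial\partial=0$, only alternating words can be non-zero. An alternating word that starts at order $k$ never passes order $k+1$. Odd maps send zero to zero.

By induction, all features above order $l$ vanish after $l$ stages. After $L$ stages, the remaining features equal those computed on the subcomplex of simplices of order at most $L$. Equivalence under $j$-SWL passes to this subcomplex by restricting quantifiers, and it also fixes the number of simplices of each higher order. Theorem 4.2 now gives the upper bound.

For the lower bound, we generate the sign input of order $K$ on $\mathcal K^\pm$ in $K$ stages. For an integer interval $J=[a,a+k]\subseteq[0,K]$, define the oriented feature

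$$
e_J(v_0,\dots,v_k)=\det\big[\mathbf 1\{x(v_i)=a+r\}\big]_{r,i=0}^{k}.
$$

For $k=0$, these are functions of the node features.

By Laplace expansion, $\delta e_J$ is the determinant with these indicator rows and an additional first row of ones. Subtract the other rows from the first. Every column becomes a unit vector. Hence $\delta e_J=\pm1$ if each value of $J$ occurs exactly once on the simplex, and $\delta e_J=0$ otherwise. For $k\ge1$, it follows that

$$
e_{[a,a+k]}=\big(\delta e_{[a+1,a+k]}\big)\big(\delta e_{[a,a+k-1]}\big)^2 .
$$

To see this, observe that both sides are alternating, vanish unless the features are a permutation of $a,\dots,a+k$, and equal $1$ in increasing order.

The map $(s,t)\mapsto st^2$ is odd, so one stage raises $k$ by one. After $K$ stages we have $e_{[0,K]}$, which is the sign input of order $K$. One more stage computes the channel of Theorem 4.1. An $L$-stage SaNN thus distinguishes $\mathcal K^+$ from $\mathcal K^-$ whenever their order is at most $L-1$. The calculation in Corollary 4.3, with $n$ in place of $K$, completes the proof. □

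### D.2 Proof of Corollary 4.6

Call $W_1,\dots,W_{2c-1}$ the *inner windows* of a branch, and call $R_i=W_{i-1}\cap W_i$, for $1\le i\le2c$, its *hinges*. The hinges without fresh nodes are the sets $F_u\setminus\{y\}$ with $y\in\mathrm{Out}_u\cup\mathrm{In}_{u+1}$, where $\mathrm{Out}_0=\mathrm{In}_{M+1}=\emptyset$. Each inner window $W_i$ contains exactly two hinges, namely $R_i$ and $R_{i+1}$.

Modify $\mathcal K^\pm$ in three steps.

1. Keep only the inner windows and their faces, and discard the node features.
2. Identify each node of $F_M$ with the node of $F_0$ that has the same label. Call the result $\mathcal Y^\pm$.
3. Let $\mathcal N^\pm$ be the subcomplex of simplices that are neither inner windows nor hinges. Attach a cone over $\mathcal N^\pm$ to obtain $\mathcal C^\pm$.

The complexes $\mathcal C^\pm$ have order $K$. No gate meets both $F_0$ and $F_M$, so the identification is injective on the nodes of each gate. Among inner windows and hinges, it merges only the hinges $F_0\setminus\{y\}$, $y\in P_0$, with their counterparts in $F_M$.

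**Indistinguishability:** Every permutation $\pi$ in Appendix B.1 fixes $F_0\cup F_M$, so it respects the identification. The hinges without fresh nodes are the same in both complexes and are permuted by $\pi$. Their faces are exactly the simplices of $\mathcal Y^\pm$ without fresh nodes. At every gate other than the defect, $\hat\pi$ preserves inner windows and hinges.

Hence $\hat\pi$, extended by fixing the cone point, is an isomorphism $\mathcal C^+\setminus v\to\mathcal C^-\setminus v$. Each simplex still occupies at most one gate. Duplicator's strategy applies unchanged.

**Betti numbers:** Since $K-1\ge1$, we have

$$
H^{K-1}(\mathcal C^\pm;\mathbb Q)\cong H^{K-1}(\mathcal Y^\pm,\mathcal N^\pm;\mathbb Q).
$$

The pair has no relative cochains of order $K-2$. The group on the right is therefore the space of rational oriented features $f$ on hinges with $\delta f=0$ on all inner windows.

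We first solve these equations before the identification. Orient the windows by Lemma A.3, and give each hinge the orientation they induce. The equations become

$$
f(R_i)+f(R_{i+1})=0,\qquad 1\le i\le 2c-1.
$$

They determine the values along a branch from either end, and they require $f(F_{u-1}\setminus\{\alpha_1\})=-f(F_u\setminus\{\beta_c\})$.

Every pair in $\mathrm{In}_u\times\mathrm{Out}_u$ occurs as $(\alpha_1,\beta_c)$ for some branch, and $\mathrm{Out}_u$ meets $\mathrm{In}_{u+1}$ in $P_u$. Thus the solutions have one free parameter $f_0$, with $f(F_u\setminus\{y\})=(-1)^uf_0$ on all hinges without fresh nodes.

In $\mathcal K^\pm$, the frontier $F_M$ has $\pm1$ times the orientation given by increasing labels. The identification therefore imposes the single condition

$$
(-1)^Mf_0=\pm f_0 .
$$

For one choice of sign the solution space has dimension one, and for the other it has dimension zero. □
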